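# The optimal dependence on the gradient descent budget in generalization bounds for ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rácz, Petreczky, Csertán and Daróczy bound the generalization gap of the ReLU networks that gradient descent can reach from a given initialization under arbitrary learning rates. Their bound has order $C/\sqrt N$, where $N$ is the sample size and the budget $C$ is the sum of the learning rates weighted by the loss derivatives. We determine how far it can be improved. For arbitrary initializations it is optimal: networks of depth 3 with constant Tangent Sensitivity and arbitrarily small linearization error attain it in two steps. For wide networks of depth $L$ with mirrored Gaussian initialization, trained on $n$ points, the worst-case rate is
$$\sqrt{\min\{N,\ n,\ R\sqrt{\log(e+n/R)},\ R^2\}/N},\qquad R=LC\ge1,$$
up to absolute constants. If training uses the squared loss and the plain sum $\tau$ of the learning rates is bounded instead, the exact holdout rate is $\min\{1,(L\tau)^{1/4}/\sqrt N\}$.

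## 1 Introduction and related work

A training algorithm explores only a small part of the parameter space of a large network, so it is natural to measure the complexity of that part alone. Rácz et al. [15] fix an initialization and a training set and consider everything gradient descent can output as its learning rates vary. They bound the Rademacher complexity of this class through the Tangent Sensitivity of [10] and a budget $C_{GD}$. The last step of their proof replaces the class by a Euclidean ball. A learning rate is a single positive number per step, so this replacement could be very wasteful. We compute how much it loses.

Balls around the initialization are the usual tool in the Neural Tangent Kernel (NTK) regime [13, 6, 21]. Finer localizations exist for linear models [4] and for gradient flow on smooth losses, where Chen et al. [8] obtain bounds of order at most $\sqrt{\tau/n}$ at time $\tau$. These results concern a prescribed run. Data-driven algorithm design [12, 16] is uniform over learning rates, but it counts training tasks and its bounds grow with the number of steps. We know of no earlier lower bound for the class of [15].

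We borrow three ideas.

- Kernel expansions with $\ell_1$-bounded coefficients form a much smaller class than a Hilbert ball, as entropy number arguments show [17, 20]. The upper half of Theorem 1 combines this idea with a volume estimate [7, 11].
- Steering a bilinear system by perturbing the roots of a polynomial is the root locus method of Tie [18]. We add control of the budget.
- Programming gradient descent through its initialization appears in [1, 19]. Amplifying tiny displacements at kinks appears in [3].

### 1.1 Our contribution

We find, up to absolute constants, the sample size at which the gap of the reachable class becomes small.

| Setting | Sample size | Result |
|---|---|---|
| Arbitrary initialization, constant sensitivity, budget $C$ | $C^2$ | [15] and Theorem 2 |
| Wide Gaussian network, budget $C$, $R=LC$ | $\min\{n,\ R\sqrt{\log(e+n/R)},\ R^2\}$ | Theorem 1 |
| Wide Gaussian network, squared loss, total learning rate $\tau$ | $\sqrt{L\tau}$ | Theorem 3 |

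Most of the work is in the lower bounds. They use full-batch gradient descent on all layers, an i.i.d. training set and noiseless labels. The only freedom in a run is the choice of positive learning rates.

## 2 Problem setup

### 2.1 Notations

Let $\mathcal P$ be a distribution on $\{x\in\mathbb R^d:\|x\|\le1\}\times\{-1,1\}$, with $d$ arbitrary. The training set $D=\{(x_i,y_i)\}_{i\le n}$ and the evaluation sample $V$, of size $N$, are i.i.d. from $\mathcal P$. In the *holdout protocol*, which is that of [15], they are independent. In the *training protocol*, $V=D$ and $N=n$.

Write $\mathcal L(f)=\mathbb E\,\ell(f(x)-y)$, and $\mathcal L^V_{emp}(f)$ for the average over $V$. Put
$$\operatorname{gap}_V(\mathcal G)=\sup_{f\in\mathcal G}|\mathcal L(f)-\mathcal L^V_{emp}(f)|,\qquad \operatorname{gap}_V(\emptyset)=0.$$

A biasless ReLU network of depth $L\ge2$ and width $m$ is defined by
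$$a_0=x,\qquad h_l=W_la_{l-1},\qquad a_l=\sqrt{2/m}\,(h_l)_+,\qquad g(W,x)=h_L\in\mathbb R,$$
with $\mathrm{ReLU}'(0)=0$. A *run* of a model $f(\theta,\cdot)$ is a finite sequence
$$\theta_t=\theta_{t-1}-\eta_t\nabla_\theta\mathcal L^D_{emp}(f(\theta_{t-1},\cdot)),\qquad \eta_t>0.$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

### 2.2 Tangent Sensitivity and the budget

The Tangent Sensitivity at $x$ is the matrix $S(\theta,x)=\partial_x\nabla_\theta f(\theta,x)$. It satisfies $\nabla_\theta f=Sx$. The linearization error is
$$\operatorname{rem}(\theta,x)=f(\theta,x)-f(\theta_0,x)-\langle\nabla_\theta f(\theta_0,x),\theta-\theta_0\rangle.$$

**Definition.** The *cost* of a run is
$$\sum_t\eta_t\,\frac1n\sum_{i=1}^n\big|\ell'(f(\theta_{t-1},x_i)-y_i)\big|.$$
The class $\mathcal F_C$ consists of the final networks of all runs from $\theta_0$ of cost at most $C$.

Suppose that $\|\nabla_\theta f(\theta_0,x)\|\le K_{\nabla_0}$, and that $\|S\|_F\le C_{TS}$ and $|\operatorname{rem}|\le H$ along these runs. For a fixed bounded Lipschitz loss, the argument of [15] gives, in the holdout protocol,
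$$\mathbb E\operatorname{gap}_V(\mathcal F_C)\lesssim\frac{1+K_{\nabla_0}C_{TS}\,C}{\sqrt N}+H.\tag{1}$$
Our $C$ is their $C_{GD}$ with absolute values inserted, which their proof needs when it bounds a norm by this sum. We have dropped their additive term for $f(\theta_0,\cdot)$, since it bounds the Rademacher complexity of a single function.

## 3 Optimal PAC bounds

**Assumption 1.** The loss is $\ell(r)=\frac12\min\{r^2,4\}$, with $\ell'(\pm2)=0$.

This is the squared loss, truncated to be bounded and Lipschitz as [15] requires.

**Assumption 2.** The model is $f(\theta,x)=(g(W,x)-g(W',x))/\sqrt2$ with $\theta=(W,W')$. Initially $W=W'$ has independent standard Gaussian entries.

This mirroring is a standard way to start from the zero function [9], and it leaves the NTK unchanged. Under Assumption 2, expectations include the initialization, and "$\lim$" means that the statement holds for both $\liminf$ and $\limsup$.

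**Theorem 1.** Let Assumptions 1 and 2 hold, let $R=LC\ge1$, and put
$$\Phi=\min\Big\{n,\ R\sqrt{\log(e+n/R)},\ R^2\Big\}.$$
In both protocols,
$$\sup_{\mathcal P}\lim_{m\to\infty}\mathbb E\operatorname{gap}_V(\mathcal F_C)\asymp\min\Big\{1,\sqrt{\Phi/N}\Big\}.$$

On unit inputs $K_{\nabla_0}C_{TS}\ge(1-o(1))L$, so (1) gives at best $R/\sqrt N$. Theorem 1 replaces $R$ by $\sqrt R\,\log^{1/4}(e+n/R)$ and shows that even the logarithm is necessary. The term $R^2$ is active only when $\log n\gtrsim R^2$.

The lower bound rests on one observation. Near an interpolant the residuals are tiny, so steps cost almost nothing, and suitable learning rates can turn the residual vector in any direction. One large step then adds an arbitrary combination $\sum_i\alpha_i\nabla_\theta f(\theta_0,x_i)$ to the parameters at a cost close to $\|\alpha\|_1$. The proof is in Appendix B.

No such improvement follows from the hypotheses of (1) alone.

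**Theorem 2.** Let Assumption 1 hold. Fix either protocol, $C\ge6$, $n\ge1$, $N\ge80$ and $\delta>0$. There is a finitely supported $\mathcal P$ with $d=2$, and for all large $m$ a deterministic initialization $\theta_0$ of the depth 3 network $f=g$, with the following properties.

1. For every $x$ in the support and every $\theta$ on a run with $\|\theta-\theta_0\|\le2C$,
$$\|\nabla_\theta f(\theta,x)\|\le2,\qquad\|S(\theta,x)\|_F\le3,\qquad|\operatorname{rem}(\theta,x)|\le\delta.$$
In particular, runs of cost at most $C$ stay in this ball.
2. $\mathbb E\operatorname{gap}_V(\mathcal F_C)\gtrsim\min\{1,C/\sqrt N\}$, already for runs of two steps.

At one input, this network is a ripple in the parameters, with tiny height and slope of order one. Its values are close to linear, but its gradient is not close to constant. The first learning rate selects one of exponentially many gradient directions, and the second step follows that direction (Appendix C).

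Our last result bounds the unweighted sum of the learning rates.

**Theorem 3.** Let Assumption 2 hold and $L\tau\ge1$. Let $\mathcal F^\tau$ consist of the networks obtained by training on the loss $r^2/2$ with $\sum_t\eta_t\le\tau$. Measure the gap with the loss of Assumption 1. In the holdout protocol,
$$\sup_{\mathcal P,\,n}\lim_{m\to\infty}\mathbb E\operatorname{gap}_V(\mathcal F^\tau)\asymp\min\Big\{1,\frac{(L\tau)^{1/4}}{\sqrt N}\Big\}.$$

Thus a validation set of size $O(\sqrt{L\tau}/\epsilon^2)$ evaluates all these schedules to accuracy $\epsilon$, however many steps they have and whether or not they are stable. The proof is in Appendix D.

In the holdout protocol, McDiarmid's inequality turns our upper bounds into PAC bounds with the usual additional confidence term.

## 4 Discussion and future work

Theorem 2 shows that constant Tangent Sensitivity and negligible linearization error cannot yield a better dependence on the budget than (1). Gaussian networks do better because their gradients at the training points also stay fixed.

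Our lower bounds concern the whole reachable class, which is what (1) controls. They use finely tuned large steps and do not describe a typical run. The width tends to infinity first, the input dimension in Theorems 1 and 3 is large, and the initialization in Theorem 2 is artificial. It remains open whether Gaussian networks of moderate width can need nearly $C^2$ samples when $n$ is polynomial in $C$.

## Appendix A. Rademacher complexity

For a labelled sample $(z_i,y_i)_{i\le N}$ and independent uniform signs $\xi_i$, let
$$\operatorname{Rad}(\mathcal G)=\mathbb E_\xi\sup_{f\in\mathcal G}\Big|\frac1N\sum_i\xi_i\,\ell(f(z_i)-y_i)\Big|.$$
For a fixed class, symmetrization gives $\mathbb E\operatorname{gap}_V\le2\,\mathbb E\operatorname{Rad}$.

Points $z_1,\dots,z_k$ are *$\gamma$-shattered* if there are levels $t_j$ such that for every $\sigma\in\{\pm1\}^k$ some $f\in\mathcal G$ has $\sigma_j(f(z_j)-t_j)\ge\gamma$ for all $j$. The largest such $k$ is $\operatorname{fat}_\gamma(\mathcal G)$.

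**Lemma 4.** If $k\ge1$ and $\operatorname{fat}_\gamma(\mathcal G)\le k/\gamma$ for $0<\gamma\le1$, then $\operatorname{Rad}(\mathcal G)\lesssim\sqrt{k/N}$.

*Proof.* Clipping to $[-3,3]$ preserves the loss and does not increase $\operatorname{fat}_\gamma$. By [14, Theorem 1], a class bounded by 1 has $L_2$ covering numbers at most $(2/t)^{c'\operatorname{fat}_{ct}}$ at scale $t\in(0,1)$, for every probability measure and absolute constants $c,c'$. The contraction principle and Dudley's integral give
$$\operatorname{Rad}(\mathcal G)\lesssim N^{-1/2}\Big(1+\int_0^1\sqrt{(k/t)\log(2/t)}\,dt\Big).\qquad\blacksquare$$

The next lemma turns shattering into a gap.

**Lemma 5.** Let $\mathcal P$ give mass $1/(4k)$ to each of $2k$ points $(z_j^\pm,1)$, $j\le k$, and let $N\ge80k$. Let $V^\circ$ be $V$ with the superscripts $\pm$ erased. Let a finite class $\mathcal G$ and a set $J\subset\{1,\dots,k\}$ be determined by $V^\circ$ and by randomness independent of $V$.

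Suppose the following holds with probability at least $1/2$: $|J|\ge k/2$, and for every $\sigma\in\{\pm1\}^J$ some $f\in\mathcal G$ satisfies
$$\sigma_j\big[\ell(f(z_j^+)-1)-\ell(f(z_j^-)-1)\big]\ge1/5\qquad(j\in J).$$
Then $\operatorname{gap}_V(\mathcal G)\ge\frac1{250}\sqrt{k/N}$ with probability at least $1/40$.

*Proof.* Let $N_j$ and $\Delta_j$ be the sum and the difference of the counts of $z_j^+$ and $z_j^-$ in $V$. By Chernoff's bound, $\mathbb P(N_j<N/(4k))\le e^{-N/(16k)}<0.01$. By Markov's inequality, this happens for more than $k/4$ indices with probability at most $0.04$. So with probability at least $0.46$, the hypothesis holds and
$$U:=\sum_{j\in J}\sqrt{N_j}\ge\sqrt{kN}/8.$$

Condition on such an outcome of $V^\circ$ and the independent randomness. The superscripts remain independent and uniform. By Khintchine's inequality, $Y=\sum_{j\in J}|\Delta_j|$ has $\mathbb EY\ge U/\sqrt2$. Also $\mathbb EY^2\le U^2$. The Paley–Zygmund inequality gives $Y\ge U/(2\sqrt2)$ with probability at least $1/8$.

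Obtain $V'$ from $V$ by flipping all superscripts with $j\in J$. It has the same conditional law as $V$. The function for $\sigma_j=\operatorname{sign}\Delta_j$ satisfies $\mathcal L_{emp}^V(f)-\mathcal L^{V'}_{emp}(f)\ge Y/(5N)$. Hence one of $\operatorname{gap}_V(\mathcal G)$ and $\operatorname{gap}_{V'}(\mathcal G)$ is at least $Y/(10N)$. The claim follows because $160\sqrt2<250$ and $0.46/16>1/40$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Reduction to the kernel model

Let $\varphi(\rho)=\frac1\pi\big(\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho\big)$. With $\rho_0=\rho$ and $\rho_l=\varphi(\rho_{l-1})$, put
$$\kappa_L(\rho)=\sum_{l=0}^{L-1}\rho_l\prod_{j=l}^{L-2}\varphi'(\rho_j).$$
By [13] and [5, Theorem 3.1], for fixed $x,z$ we have, in probability as $m\to\infty$,
$$\langle\nabla_\theta f(\theta_0,x),\nabla_\theta f(\theta_0,z)\rangle\to\Theta(x,z):=\|x\|\|z\|\,\kappa_L(\cos\angle(x,z)).\tag{2}$$
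In particular $\Theta(x,x)=L\|x\|^2$. We need the following uniform form of the standard linearization argument [2, 5].

**Lemma 6.** Fix $D$, $C$ and $x$. There are random variables $\zeta_m\to0$ in probability such that every sequence $\theta_t=\theta_{t-1}+\sum_i\beta_{t,i}\nabla_\theta f(\theta_{t-1},x_i)$, $t\le T$, with $\sum_{t,i}|\beta_{t,i}|\le C$ satisfies
$$\Big|f(\theta_T,x)-\sum_{t,i}\beta_{t,i}\Theta(x_i,x)\Big|\le\zeta_m.$$

*Proof.* Let $\varepsilon=2C\sqrt L$. We first show that
$$\omega_m(x):=\sup_{\|\theta-\theta_0\|\le\varepsilon}\|\nabla_\theta f(\theta,x)-\nabla_\theta f(\theta_0,x)\|\to0$$
in probability. It suffices to treat one copy $g$ and $x\ne0$.

Let $Q_l$ be the diagonal indicator matrix of the active neurons in layer $l$. Put $b_L=1$, $c_l=W_{l+1}^\top b_{l+1}$ and $b_l=\sqrt{2/m}\,Q_lc_l$. Then $\nabla_{W_l}g=b_la_{l-1}^\top$. Write $\Delta$ for the change from initialization. The estimates below hold in probability and uniformly on the ball, for fixed $L,x,\varepsilon$.

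Since $\|W_l\|_{op}=O(\sqrt m)$, induction gives $\|a_l\|,\|b_l\|,\|\Delta h_l\|=O(1)$ and $\|\Delta a_l\|=O(m^{-1/2})$. Initially $\|a_{l-1}\|\to\|x\|$, and the entries of $h_l$ are conditionally independent $\mathcal N(0,\|a_{l-1}\|^2)$ variables. So $O(m^{2/3})$ entries have modulus below $m^{-1/3}$, and $O(m^{2/3})$ entries move by at least $m^{-1/3}$. Hence $O(m^{2/3})$ neurons switch.

Let $\Pi$ be the projection orthogonal to $a_l$. At initialization, homogeneity gives
$$c_l=\frac{g(W,x)}{\|a_l\|^2}\,a_l+(W_{l+1}\Pi)^\top b_{l+1}.$$
Given $a_l$, the Gaussian matrix $W_{l+1}\Pi$ is independent of $b_{l+1}$, because $b_{l+1}$ depends on $W_{l+1}$ only through $W_{l+1}a_l$. Thus $\|c_l\|_\infty=O(\sqrt{\log m})$ initially. It follows that
$$\|\Delta b_l\|=O\big(m^{-1/6}\sqrt{\log m}+\|\Delta b_{l+1}\|\big),$$
and so $\omega_m(x)\to0$.

With probability tending to one, all training gradients have norm at most $2\sqrt L$ on the ball, so the sequence stays in the ball. Then $\theta_T-\theta_0$ is within $C\max_i\omega_m(x_i)$ of $\sum_{t,i}\beta_{t,i}\nabla_\theta f(\theta_0,x_i)$. Moreover $|\operatorname{rem}(\theta_T,x)|\le\varepsilon\omega_m(x)$ and $f(\theta_0,\cdot)=0$. Now apply (2). ∎

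Let $\phi$ be a feature map of $\Theta/L$, so that $\|\phi(x)\|=\|x\|$. A *kernel run* is a run of $f_w=\langle w,\phi(\cdot)\rangle$ from $w_0=0$. Call it *admissible* if its cost is less than $R$ and all training residuals before its last iterate lie in $[-1,1]$.

Lemma 6 and induction over the steps give the following transfer principle.

> **(T)** For a fixed admissible kernel run, the network run with rates $\eta_t/L$ has cost at most $C$ with probability tending to one. Its output converges pointwise in probability to that of the kernel run.

Our hard distributions have finite support, and we use finitely many runs for each of the finitely many training sets. So it suffices to prove the lower bound for admissible kernel runs.

To make the constants independent of the depth, we place the inputs in a narrow cone.

**Lemma 7.** Let $\beta=1-\cos(1/L)$ and $F(t)=\kappa_L(1-\beta+\beta t)/L$. Then $F$ is a power series with nonnegative coefficients, and
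$$F(1)=1,\qquad F(0)\ge1/2,\qquad F'(0)\ge1/100.$$
For every positive semidefinite matrix $(t_{ij})$ with unit diagonal, there are unit inputs whose features have Gram matrix $(F(t_{ij}))$.

*Proof.* Both $\varphi$ and $\varphi'(\rho)=\frac12+\frac1\pi\arcsin\rho$ have nonnegative coefficients summing to one. Products, compositions and averages preserve this property.

Take $\rho_0=\cos(1/L)\ge7/8$. Since $\varphi(\rho)\ge\rho$, we have $\rho_j\ge\rho_0$. Hence $\varphi'(\rho_j)\ge1-1/(\pi L)$ and $\varphi''(\rho_j)\ge L/\pi$. Any product of at most $L$ factors $\varphi'(\rho_j)$ is at least $2/3$, and $d\rho_j/d\rho_0$ is such a product. This gives $F(0)\ge7/12$.

In $\kappa_L'$, keep only the $\binom L2$ terms in which a factor $\varphi'$ is differentiated. As $\beta\ge1/(3L^2)$,
$$F'(0)\ge\frac1{3L^3}\binom L2\cdot\frac78\cdot\frac49\cdot\frac L\pi\ge\frac7{216\pi}>\frac1{100}.$$
For the last claim, take inputs with Gram matrix $(1-\beta+\beta t_{ij})$. ∎

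### B.2 The upper bound

Let $\mathcal K(D)=\{f_w:w\in R\operatorname{conv}\{\pm\phi(x_i)\}\}$. By Lemma 6 and bounded convergence,
$$\limsup_{m\to\infty}\mathbb E\operatorname{gap}_V(\mathcal F_C)\le\mathbb E\operatorname{gap}_V(\mathcal K(D)).$$

Suppose $\mathcal K(D)$ $\gamma$-shatters $z_1,\dots,z_k$, with $\gamma\le1$. Its set of value vectors on these points is compact, convex and symmetric. Half the difference of the functions for $\sigma$ and $-\sigma$ shows that its support function is at least $\gamma\|\cdot\|_1$. So the set contains $[-\gamma,\gamma]^k$. In particular $k\le n$, and the $\phi(z_j)$ are linearly independent.

The theorem of Carl–Pajor and Gluskin [7, 11] states that $n\ge k$ vectors $u_i$ in the unit ball of $\mathbb R^k$ satisfy
$$\operatorname{vol}(\operatorname{conv}\{\pm u_i\})^{1/k}\lesssim\sqrt{\log(1+n/k)}\,/\,k.$$
Apply it to the projections of the $\phi(x_i)$ onto the span of the $\phi(z_j)$. On that span, the evaluation map has determinant of modulus at most one by Hadamard's inequality. Hence $k\lesssim(R/\gamma)\sqrt{\log(1+n/k)}$. Treating $k\le R$ and $k>R$ separately gives
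$$\operatorname{fat}_\gamma(\mathcal K(D))\lesssim\gamma^{-1}\min\big\{n,\ R\sqrt{\log(e+n/R)}\big\}.$$

Combine Lemma 4 with the usual bound $O(R/\sqrt N)$ for a Hilbert ball of radius $R$. On every sample this gives $\operatorname{Rad}(\mathcal K(D))\lesssim\sqrt{\Phi/N}$. Since the gap is at most 2, this settles the holdout protocol.

For the training protocol, take an independent copy $D'$ of $D$. Then
$$\mathbb E\operatorname{gap}_D(\mathcal K(D))\le\mathbb E\sup_{f\in\mathcal K(D\cup D')}|\mathcal L^{D'}_{emp}(f)-\mathcal L^D_{emp}(f)|.$$
The class on the right is unchanged when points are swapped between $D$ and $D'$. Symmetrization therefore applies, with $2n$ in place of $n$, which at most doubles $\Phi$.

### B.3 Steering with learning rates

Let the distinct training inputs have a positive definite feature Gram matrix $K\in\mathbb R^{q\times q}$. Let $P$ be the diagonal matrix of their frequencies, and put $A=KP$. While the residual vector $r$ lies in $[-1,1]^q$, a kernel step maps it to $(I-\eta A)r$ at cost $\eta\|Pr\|_1$. Call $r$ *cyclic* if $r,Ar,\dots,A^{q-1}r$ is a basis.

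**Lemma 8.** There is $\Gamma=\Gamma(K,P)$ with the following property. For every cyclic $r$ and every $\alpha\in\mathbb R^q$, some $q+1$ steps $r\mapsto(I-\eta_tA)r$ with $\eta_t>0$ take $r$ to $K\alpha$. Their cost is at most $\|\alpha\|_1+\Gamma\|r\|$, and all residuals before the last have norm at most $\Gamma\|r\|$.

*Proof.* The matrix $A$ is similar to $P^{1/2}KP^{1/2}$ and has a cyclic vector. So its eigenvalues satisfy $0<\lambda_1<\dots<\lambda_q$. Since $Ar,\dots,A^qr$ is a basis, some polynomial $p_0$ of degree at most $q$ has $p_0(0)=1$ and $p_0(A)r=K\alpha$. Both identities also hold for
$$p(\lambda)=p_0(\lambda)-M\lambda\prod_{i=1}^q(1-\lambda/\lambda_i).$$

For large $M$, this polynomial changes sign near each $\lambda_i$. It also has a root in $(0,\lambda_1/2)$, because $p(\lambda_1/2)<0$. Thus $p(\lambda)=\prod_{t=1}^{q+1}(1-\eta_t\lambda)$ with all $\eta_t>0$ and $\eta_1,\dots,\eta_q\le2/\lambda_1$.

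The first $q$ steps therefore have residuals and cost at most a constant times $\|r\|$, where the constant depends only on $K$ and $P$. Let them end at $r'$. The last step satisfies $\eta_{q+1}Pr'=K^{-1}r'-\alpha$, so it costs at most $\|\alpha\|_1+\|K^{-1}r'\|_1$. ∎

### B.4 The lower bound

Put $\Psi=\min\{\Phi,N\}$. We must show that the expected gap is $\gtrsim\sqrt{\Psi/N}$. All labels will be $1$.

**Bounded $\Psi$.** Let the input be $0$ or a fixed unit vector $x$, with equal probability. Write $p_D,p_V$ for the frequencies of $x$ in $D$ and $V$. One kernel step of rate $1/2$ is admissible and gives $f(0)=0$ and $f(x)=p_D/2$. When $p_D\ge1/2$, its gap is at least $\frac7{32}|p_V-\frac12|$. In both protocols the expectation is $\gtrsim N^{-1/2}$.

We may therefore assume that $\Psi$ exceeds a large absolute constant. Then $R$ and $n$ are large too.

**Parameters.** Let $\epsilon=10^{-6}$ and $\Lambda=\log(e+n/R)$, and set
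$$k_0=\lfloor\epsilon\Psi\rfloor,\qquad s=\min\{k_0,\lceil\Lambda/2\rceil\},\qquad b=\lfloor k_0/s\rfloor,\qquad k=bs.$$
Then $k\asymp\Psi$ and $N\ge80k$. We also have
$$b\sqrt s\le\sqrt\epsilon\,R,\qquad n\ge12\,k\,2^s.\tag{3}$$

For the first inequality, if $s=k_0$ then $b\sqrt s=\sqrt{k_0}\le\sqrt\epsilon R$. Otherwise $b\sqrt s\le k_0/\sqrt s\le\sqrt2\,\epsilon R$. For the second, if $n\le R$ then $s=1$ and $k\le\epsilon n$. If $n>R$ then $k2^s\le2\epsilon R\sqrt\Lambda\,2^{\Lambda/2}\le2\epsilon Re^\Lambda\le8\epsilon n$.

**The distribution.** Split $\{1,\dots,k\}$ into $b$ blocks of size $s$. There are two types of atoms, and each atom $i$ carries a unit vector $u_i\in\mathbb R^k$.

- The $2k$ *probes* $z_j^\pm$ carry $\pm e_j$.
- The $b2^s$ *controls* $c_{B,\xi}$, for a block $B$ and $\xi\in\{\pm1\}^B$, carry the vector $\xi/\sqrt s$ supported on $B$.

Each type has total mass $1/2$, spread uniformly.

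Apply Lemma 7 to $t_{ij}=(1+\langle u_i,u_j\rangle+\delta_{ij})/3\in[0,1]$. We obtain unit inputs whose feature Gram matrix $\bar K$ has entries in $[1/2,1]$. By the Schur product theorem, $\bar K\succeq F'(0)(t_{ij})\succeq I/300$.

The signed permutations that respect the block structure act transitively on each type. So the average of a row of $\bar K$ over one type depends only on the two types involved. Call these averages $\bar k_{11},\bar k_{12},\bar k_{22}$.

Rescale the probes to norm $\nu_1=1/(2\sqrt{\bar k_{11}})$ and the controls to norm $\nu_2=1/(2\sqrt{\bar k_{22}})$. Both norms lie in $[1/2,1/\sqrt2]$. By homogeneity, the features $\phi_i$ now have Gram matrix at least $I/1200$, and their mean $\bar\phi$ satisfies
$$\langle\bar\phi,\phi_i\rangle=\mu:=\tfrac18+\tfrac12\nu_1\nu_2\bar k_{12}\qquad\text{for every atom }i.$$
Let $w^*$ be the vector in the span of all features with $\langle w^*,\phi_i\rangle=1$ for all $i$. At present $w^*=\bar\phi/\mu$.

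The vector $\phi(c_{B,\xi})-\phi(c_{B,-\xi})$ has inner product $\pm\xi_j\gamma$ with $\phi(z_j^\pm)$ if $j\in B$, and $0$ otherwise, where
$$\gamma=\nu_1\nu_2\Big[F\Big(\frac{1+s^{-1/2}}3\Big)-F\Big(\frac{1-s^{-1/2}}3\Big)\Big]\ge\frac1{600\sqrt s}.$$
For a union of blocks $J$ and $\sigma\in\{\pm1\}^J$, put
$$v_\sigma=\frac1{4\gamma}\sum_{B\subset J}\big(\phi(c_{B,\sigma_B})-\phi(c_{B,-\sigma_B})\big).$$
Its coefficients have $\ell_1$ norm at most $300\,b\sqrt s\le0.3R$, and
$$\langle v_\sigma,\phi(z_j^\pm)\rangle=\pm\sigma_j/4\qquad(j\in J).\tag{4}$$

**A generic perturbation.** Keeping $\mu$ and $\gamma$ fixed, we perturb the norms of the individual atoms. We take the perturbation so small that:

- all norms stay below one and the Gram matrix stays above $I/1300$;
- (4) holds with error at most $1/100$;
- $\|w^*-\bar\phi/\mu\|\le n^{-1/2}$.

We also require that, for every possible $D$, the all-ones vector $\mathbf 1$ is cyclic for $A$ and $\det(\mu I-A)\ne0$. These conditions say that finitely many polynomials in the norms do not vanish, so it suffices to check that none is identically zero.

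The determinant $\det(\mu I-A)$ is nonzero when all norms are zero. For cyclicity, set the last norm to zero, so that $A=A'\oplus0$. Then
$$\det[\mathbf 1,A\mathbf 1,\dots,A^{q-1}\mathbf 1]=\pm\det A'\cdot\det[\mathbf 1,A'\mathbf 1,\dots,(A')^{q-2}\mathbf 1],$$
which is a nonzero polynomial by induction on $q$. This completes the definition of $\mathcal P$.

**Interpolation at constant cost.** Take a first step of rate $1/\mu$, at cost at most 8. It gives $w_1=\frac1{\mu n}\sum_i\phi(x_i)$, so $\mathbb E\|w_1-w^*\|\le9/\sqrt n$. The event
$$E=\{\|w_1-w^*\|\le900/\sqrt n\}$$
has probability at least $0.99$.

Let $w^\dagger$ be the projection of $w^*$ onto the span of the training features. It interpolates $D$. On $E$, Pythagoras' theorem gives
$$\|w_1-w^\dagger\|,\ \|w^\dagger-w^*\|\le900/\sqrt n\le1/100.$$

Continue on $E$ with steps of rate one. On the training span, $\Sigma=\frac1n\sum_i\phi(x_i)\otimes\phi(x_i)$ has eigenvalues in $[\lambda_0,1)$, where $\lambda_0=1/(1300n)$. Thus
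$$w_{t+1}-w^\dagger=(I-\Sigma)^t(w_1-w^\dagger)\to0.$$
The residuals stay in $[-1,1]$. They also stay cyclic, because $I-A/\mu$ and $I-A$ are invertible and commute with $A$.

The mean absolute residual of $w$ is at most $\|\Sigma^{1/2}(w-w^\dagger)\|$. For $\lambda\in[\lambda_0,1]$ and $t\ge1$ we have $\sqrt\lambda(1-\lambda)^t\le t^{-1/2}e^{-\lambda_0t/2}$. So all these steps together cost at most
$$\frac{900}{\sqrt n}\Big(1+\sum_{t\ge1}\frac{e^{-\lambda_0t/2}}{\sqrt t}\Big)\le\frac{900}{\sqrt n}\cdot\frac4{\sqrt{\lambda_0}}=3600\sqrt{1300}.$$
The whole infinite run therefore has cost at most an absolute constant $c_0$. In particular, the coefficients of its limit $w^\dagger$ have $\ell_1$ norm at most $c_0$.

**Shattering.** Call a block *complete* if all its controls occur in $D$, and let $J$ be the union of the complete blocks. By (3), a block is incomplete with probability at most
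$$2^se^{-n/(2b2^s)}\le2^se^{-6s}<0.01.$$
Hence $|J|\ge k/2$ with probability at least $0.98$.

On $E$, follow the above run until $\Gamma\|r\|\le1$. Then apply Lemma 8 with $\alpha$ the coefficient vector of $v_\sigma-w^\dagger/2$. The iterates lie in the training span, so the residual $K\alpha$ identifies the final iterate as
$$w_\sigma=\tfrac12w^\dagger+v_\sigma.$$
The total cost is at most $\frac32c_0+1+0.3R<R$, so the run is admissible.

For $j\in J$, the residual of $w_\sigma$ at $z_j^\pm$ is within $1/50$ of $-\frac12\pm\frac{\sigma_j}4$. The two losses differ by at least $\frac12(0.73^2-0.27^2)>1/5$, and $\sigma_j$ decides which is larger.

In the holdout protocol, Lemma 5 applies directly to $\{f_{w_\sigma}\}$. Intersecting with $E$, admissible runs have gap at least $\frac1{250}\sqrt{k/N}$ with probability at least $1/40-1/100$.

In the training protocol, apply Lemma 5 to the vectors $\frac12w^*+v_\sigma$ instead. They depend on $D$ only through its controls, hence only through $V^\circ$. On $E$, replacing $w^*$ by $w^\dagger$ changes the gap by at most $1800/\sqrt n$. Since $k$ is large, this is less than half of $\frac1{250}\sqrt{k/n}$.

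In both protocols the expected gap is $\gtrsim\sqrt{\Psi/N}$, and (T) completes the proof. ∎

## Appendix C. Proof of Theorem 2

Set
$$k=\lfloor\min\{C^2/36,\ N/80\}\rfloor,\quad q=2k,\quad\varepsilon=2C,\quad M=10\sqrt q\,\varepsilon,\quad\nu=\min\Big\{\frac1{10},\frac\delta{3+\varepsilon}\Big\}.$$
The inputs are $z_j=(1,j/q)/\sqrt2$ for $0\le j\le q$, all with label 1. The point $z_0$ has mass $1/2$, and each other point has mass $1/(4k)$. Note that $\langle z_0,z_j\rangle=1/2$ for all $j$.

**A limiting model.** Choose distinct numbers $u_\sigma\in(0,\nu)$ for $\sigma\in\{0,1\}^q$. Choose continuous piecewise linear functions as follows.

- $\chi_0$ is $\nu$-Lipschitz, vanishes outside $[-2,2]$, and equals $\nu u$ on $[-1,1]$.
- For $1\le i\le q$, $\chi_i$ is 1-Lipschitz and has compact support in $(0,\nu/\sqrt q)$. It has slope $\sigma_i$ near $u_\sigma/\sqrt q$ for every $\sigma$.

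For $u\in\mathbb R$ and $w\in\mathbb R^q$, with the convention $w_0=-1$, define
$$\begin{aligned}G(u,w)={}&\chi_0(u)+\frac1{\sqrt q}\sum_{i=1}^q\chi_i\Big(w_i+\frac u{\sqrt q}\Big)\\&+\sum_{i=1}^q\Big[\big(u-M(i-\tfrac12)+w_i-w_{i-1}\big)_+-\big(u-M(i-\tfrac12)\big)_+\Big].\end{aligned}$$
The limiting model has parameters $\Delta_0,\dots,\Delta_q\in\mathbb R^2$, initially zero. Its output at $z_j$ is $G(u,w)$ with
$$u=Mj+\langle\Delta_0,z_j\rangle,\qquad w_i=\langle\Delta_i,z_j\rangle\quad(1\le i\le q).$$

Suppose $\|\Delta\|\le\varepsilon$.

- At $z_j$ with $j\ge1$, all $\chi$ terms vanish and the last sum telescopes to $1+w_j$. The model is exactly affine there, and $\|\nabla G\|=1$.
- At $z_0$, the last sum vanishes and $|G|\le2\nu$. Whichever slopes of the $\chi_i$ are active, $|\partial_uG|\le1+\nu$ and $\|\nabla_wG\|\le1$, so $\|\nabla G\|\le3/2$. Since $G(0,0)=0$ and $\nabla G(0,0)=(\nu,0)$, the linearization error is at most $\nu(2+\varepsilon)<\delta$.

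**Two steps.** Assume $z_0\in D$, which has probability at least $1/2$, and fix $\sigma\in\{0,1\}^q$. Initially only $z_0$ has a nonzero residual, namely $-1$.

A step of cost $2u_\sigma/\nu\le2$ sets $\Delta_0=2u_\sigma z_0$ and changes nothing else. Now $u=u_\sigma$ at $z_0$, so $\nabla_wG=\sigma/\sqrt q$ there. The residual at $z_0$ lies in $(-2,0)$, and the other residuals are still zero.

A second step of cost $2\sqrt q$ sets $\Delta_i=2\sigma_iz_0$ for $i\ge1$. The loss at $z_j$ becomes $\sigma_j/2$ for all $j\ge1$. The total cost is at most $2+2\sqrt q<C$.

Group $z_1,\dots,z_q$ into $k$ pairs. Apply Lemma 5 to the $2^q$ resulting functions when $z_0\in D$, and to the empty class otherwise. The expected gap is $\gtrsim\sqrt{k/N}\asymp\min\{1,C/\sqrt N\}$.

**Realization by a network.** We use $q+2$ neurons of the first layer. Their initial preactivations at $z_j$ are $M+Mj$ for one neuron, $M$ for $q$ neurons, and $m^{1/4}$ for the last. Each of these is a linear function of $z_j$. All these neurons stay active on the ball of radius $\varepsilon$. The displacements of the first $q+1$ rows are the parameters $\Delta_i$.

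Expand each $\chi_i$ as $\sum_rc_r(t-t_r)_+$ over its distinct kinks. Then $G$ is a finite combination of ReLUs of affine functions of $(u,w)$. Give each of these ReLUs a neuron in the second layer, and let the last first-layer neuron supply the constant terms.

This gives a network $v^\top(U(W_1x)_+)_+$. Here $v$ and $U$ do not depend on $m$, except that the last column of $U$ is $O(m^{-1/4})$. It equals $g$ for $W_2=\sqrt{m/2}\,U$ and $W_3=\sqrt{m/2}\,v^\top$. All other neurons get zero incoming and outgoing weights. These weights stay zero on every run and contribute nothing to $\nabla_\theta f$ or $S$.

The remaining estimates are as $m\to\infty$, with everything else fixed. On the ball, $U$ and $v$ move by $O(m^{-1/2})$, and the first-layer weights and outputs are $O(m^{1/4})$. So the second-layer preactivations and the output agree with the limiting model up to $O(m^{-1/4})$. The blocks of $\nabla_\theta f$ and $S$ belonging to $W_2$ and $W_3$ carry a factor $\sqrt{2/m}$, and are also $O(m^{-1/4})$.

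The $W_1$ block of the gradient is $bx^\top$, where $b$ is the gradient with respect to the first-layer preactivations. The corresponding block of $S$ has Frobenius norm $\sqrt2\|b\|$. For large $m$, the active neurons of each $\chi_i$ form an initial segment in the order of its kinks. Together they contribute one of its slopes, up to $o(1)$. Hence $\|b\|\le3/2+o(1)$. Property 1 follows from these estimates and those for the limiting model.

Finally, neither step of the limiting run starts at a kink of $G$ or $\ell$, at any input. So each of the finitely many two-step network runs converges to the limiting one, in both cost and output. This proves property 2. ∎

## Appendix D. Proof of Theorem 3

In this appendix $R=L\tau$, and runs use the untruncated squared loss.

**Reduction to the kernel model.** Apply Lemma 6 with budget $2e^R$. Let $\zeta$ be the largest of its errors at the training inputs, and assume $\zeta\le1$.

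While the budget is respected, the cost $c_t$ after $t$ steps satisfies $c_t\le c_{t-1}+\eta_t(Lc_{t-1}+2)$. By induction $Lc_t+2\le2e^R$, so the budget is always respected.

Let $\alpha_t=\sum_{t'\le t}\beta_{t'}$ be the coefficient vector of the network run. Let $\bar\alpha_t$ be the coefficient vector of gradient descent with kernel $\Theta$ and the same rates. Then
$$\|\alpha_t-\bar\alpha_t\|_1\le(1+L\eta_t)\|\alpha_{t-1}-\bar\alpha_{t-1}\|_1+\eta_t\zeta,$$
so $\|\alpha_t-\bar\alpha_t\|_1\le\tau e^R\zeta$. This bound is uniform over schedules. It therefore suffices to study kernel runs of total rate at most $R$.

**Upper bound.** Condition on $D$. Let $\Sigma$ be as in Appendix B, let $v=\frac1n\sum_iy_i\phi(x_i)$, and let $p(\lambda)=\prod_t(1-\eta_t\lambda)$. The final iterate is $\psi(\Sigma)v$, where
$$\psi(\lambda)=\frac{1-p(\lambda)}\lambda=\sum_{j\ge1}(-1)^{j-1}E_j\lambda^{j-1}.$$
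Here $E_j\le R^j/j!$ is the $j$-th elementary symmetric polynomial of the rates.

Since $\operatorname{tr}\Sigma\le1$, at most $\sqrt R$ eigenvalues exceed $R^{-1/2}$. Let $0<\gamma\le1$ and $j_0=\lceil6\sqrt R+\log_2(2/\gamma)\rceil$. For $0\le\lambda\le R^{-1/2}$,
$$\sum_{j>j_0}E_j\lambda^{j-1}\le\sqrt R\sum_{j>j_0}(e\sqrt R/j)^j\le\sqrt R\,2^{-j_0}\le\gamma/2.$$

As $\|v\|\le1$, every final iterate is within $\gamma/2$ of one fixed subspace. That subspace is spanned by the eigenvectors of the large eigenvalues and by $v,\Sigma v,\dots,\Sigma^{j_0-1}v$. Any $\gamma$-shattered set is $\gamma/2$-shattered by this subspace, so
$$\operatorname{fat}_\gamma\le\sqrt R+j_0\lesssim\sqrt R/\gamma.$$
Lemma 4 gives the upper bound.

**Lower bound.** Let $k=\lfloor\min\{\sqrt R/150,\ N/80\}\rfloor$. If $k=0$, the one-step example of Appendix B.4 suffices.

Otherwise put $q=2k$. Apply Lemma 7 to the identity matrix to obtain $2q$ inputs $x_j^\pm$, and rescale them so that $\|x_j^\pm\|^2=(q+j)/(2q)$. Give $x_j^\pm$ the label $\pm1$ and mass $1/(2q)$.

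First suppose that the training frequencies equal these masses. The vector that equals $\pm1$ at $x_j^\pm$ and zero elsewhere is an eigenvector of $A$, with eigenvalue
$$\lambda_j=(q+j)\lambda_*,\qquad\lambda_*=\frac{1-F(0)}{4q^2}\ge\frac1{400q^2}.$$
So the final residual at $x_j^+$ is $-p(\lambda_j)$.

Given $Z\subset\{1,\dots,q\}$, take one step of rate $1/\lambda_j$ for each $j\in Z$, and $q$ steps of rate $12/\lambda_1$. The total rate is at most $13/\lambda_*\le20800k^2\le R$. For $i\in Z$ we have $p(\lambda_i)=0$. For $i\notin Z$,
$$|p(\lambda_i)|\ge11^q\prod_{j\ne i}\frac{|i-j|}{2q}\ge11^q\,\frac{(q-1)!}{(4q)^{q-1}}\ge\Big(\frac{11}{4e}\Big)^q\ge1.$$

Thus the loss at $x_i^+$ is zero for $i\in Z$ and at least $1/2$ otherwise. Group the $2k$ positively labelled points into pairs. Lemma 5 gives an expected gap $\gtrsim\sqrt{k/N}$.

As $n\to\infty$, the training frequencies converge to the masses. The outputs of these finitely many schedules are continuous in the frequencies, so the same bound holds for all large $n$. Since $k\asymp\min\{\sqrt R,N\}$, the theorem follows. ∎
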